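# When does a continually adapting adaline stop changing its mind?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hirsch's adaline-like network the weights adapt during tests as well as lessons, so testing one pattern can change the answer to another. We ask when the answers stop changing. Let $\eta$ be the distance, in operator norm, from the Gram matrix of the $n$ patterns to the identity. If $\eta\le c_0/\log n$ and the teacher is eventually consistent, the answers change only finitely often, for every initial memory and every order of presentation. For cyclic testing the threshold is exactly $(\pi/2+o(1))/\log n$. Above it there are patterns whose answers are reversed on every pass, forever.

*Keywords:* On-line training; Dynamics; Kaczmarz method; Triangular truncation; Truncated variation

## 0. Introduction

A net that learns while it runs is its own teacher for most of its life. In the network of Hirsch [3], a pattern presented without a training signal reinforces whatever answer it receives. This disturbs the memory of the other patterns. If one of them is pushed across the decision boundary, its next presentation reinforces the opposite answer, and that large correction disturbs the rest in turn.

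Hirsch gives conditions under which this never begins. Every pattern must recur among any $N+1$ successive inputs, and $\varepsilon N$ must be small, where $\varepsilon$ bounds the inner products of distinct patterns. Here we ask: *once the net begins to change its answers, must it ever stop?*

One might expect so for linearly independent patterns, since every classification of them is a stable memory and their interference is symmetric. We show that the changes can go on forever, even for patterns arbitrarily close to an orthonormal system. The deciding quantity is $\eta\log n$, where $n$ is the number of patterns and $\eta$ is the operator norm of the off-diagonal part of their Gram matrix.

(a) If $\eta\log n$ is below an absolute constant, the total number of spontaneous changes of answer obeys an explicit bound. The order of presentation is arbitrary, and a pattern may be neglected for any length of time (Theorem 4.2).

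(b) Under cyclic testing the changes stop if $\eta\log n<\pi/2-o(1)$ (Theorem 4.3).

(c) With $\eta\log n=\pi/2+o(1)$, almost all the answers can be reversed on every pass, for an open set of initial memories (Theorem 4.4).

These results hold for the differential equations themselves, with positive learning rate and finite presentation times.

The network is recalled in Section 1. Sections 2 and 3 treat one presentation and the interference between presentations. Section 4 states the theorems, Section 5 comments on them, and Section 6 contains their proofs.

### 0.1. Comparison with other approaches

The closest earlier result is that of [3]. It gives perfect recall, but for random unit vectors in $\mathbf R^d$ its hypothesis allows only $O(\sqrt d)$ patterns. Theorem 4.2 tolerates finitely many errors, allows on the order of $d/\log^2d$ patterns, and needs no hypothesis on frequency.

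In the limit of slow adaptation and long presentations, a test projects the weight vector $M$ onto the nearer of the hyperplanes $M\cdot P=\pm1$. This is a decision-directed rule of the kind used in adaptive equalizers [7]. It is also the Kaczmarz method for real phase retrieval [15]. The convergence theorems in [5, 7, 12] assume random data and a good starting point, while [13] allows any starting point but uses fresh random data. Corollary 4.6 gives a deterministic condition, sharp up to a constant factor, for convergence from every starting point in every order. Work on forgetting under sequential projections, such as [2], concerns fixed targets, where our question does not arise.

The logarithm comes from triangular truncation of matrices. Oswald [10] showed that it affects the rate of the Gauss–Seidel method for positive definite systems. Here it decides whether there is convergence at all. We use the sharp truncation bound of Mathias [8].

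For arbitrary orders there is no fixed triangle to truncate. Instead we measure the whole history of the net by an integral of its truncated variation [6]. This is a form of the norm of the nearly Hilbertian interpolation space of Pisier and Xu [11]. Lemma 6.1 should be regarded as a version of their logarithmic estimate, although we prove it directly. Lemma 6.2 is related to the boundedness theorems for successive projections [1, 9], but it allows constraints that refer to the future. Its proof ends with the hole-filling device of elliptic regularity theory.

## 1. The network

The patterns are unit vectors $P^1,\dots,P^n\in\mathbf R^d$, with $n\ge2$. Write their Gram matrix as $G=\mathrm{Id}+E$, and put $\eta=\|E\|$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and logarithms are natural.

While a pattern $P$ and a training signal $I\in\{-1,0,1\}$ are applied, the output $y\in[-1,1]$ and the memory $M\in\mathbf R^d$ obey
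$$\frac{dy}{dt}=-y+g(M\cdot P+I),\qquad \frac{dM}{dt}=\lambda(y-M\cdot P)P. \tag{1}$$
Here $\lambda>0$, and $g(s)=\max\{-1,\min\{1,\kappa s\}\}$ with a fixed gain $\kappa>1$.

*Presentation* $k=1,2,\dots$ applies $P^{i_k}$ and $I_k$ during $[t_{k-1},t_k]$. The sequence $(i_k)$ is the *order*. It is *cyclic* if it consists of repeated *passes* $1,\dots,n$. Put $M_k=M(t_k)$. The recall of the presented pattern is $p_k=M_{k-1}\cdot P^{i_k}$ before the presentation and $X_k=M_k\cdot P^{i_k}$ after it. Since $M$ moves parallel to the pattern,
$$M_k=M_{k-1}+(X_k-M_{k-1}\cdot P^{i_k})P^{i_k}. \tag{2}$$

A presentation is a *test* if $I_k=0$, and a *lesson* otherwise. A lesson is *new* if it is the first on its pattern or contradicts the preceding lesson on that pattern.

Fix a precision $\rho\in(0,1)$. Presentation $k$ *gives the answer* $s\in\{-1,1\}$ if
$$|X_k-s|\le\rho,\qquad |y(t_k)-s|\le\rho .$$
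A *lapse* is a test that fails to give the answer $s$, although the preceding presentation of the same pattern gave the answer $s$.

## 2. A single presentation

During a presentation the recall $x=M\cdot P$ satisfies
$$\frac{dx}{dt}=\lambda(y-x),\qquad \frac{dy}{dt}=-y+g(x+I). \tag{3}$$
We use the following facts from [3, Section 2]. Every solution of (3) tends to an equilibrium. For $I=\pm1$ the only equilibrium is $(I,I)$. For $I=0$ the equilibria are $(0,0)$ and $\pm(1,1)$. All of these except $(0,0)$ are asymptotically stable.

**Proposition 2.1.** *Let $0<\lambda<\rho/2$ and $R'>0$. There is $T_*$ such that, whenever $|p_k|\le R'$ and $t_k-t_{k-1}\ge T_*$:*

(a) *$|X_k|\le1+\rho$;*

(b) *a lesson gives the answer $I_k$;*

(c) *a test with $|p_k|\ge\rho$ gives the answer $\operatorname{sgn}p_k$.*

*Proof.* Since $|y|\le1$, we have $|X_k|\le1+R'e^{-\lambda T_*}$, which gives (a). An asymptotically stable equilibrium attracts compact subsets of its basin uniformly, which gives (b).

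For (c), it suffices by symmetry to show that $[\rho,R']\times[-1,1]$ lies in the basin of $(1,1)$. The function $z=x+\lambda y$ satisfies $dz/dt=\lambda(g(x)-x)$, and initially $z>\rho/2$. Where $z=\rho/2$ we have $0<x<1$, so $dz/dt>0$. Thus $z$ stays above $\rho/2$, and the limit is $(1,1)$. ∎

For periodic orders, the errors of single presentations do not accumulate.

**Proposition 2.2.** *For given patterns and a periodic order there is $K\ge1$ such that every solution of (2), with arbitrary real $X_k$, satisfies*
$$|M_k|\le K\big(|M_0|+\max_{j\le k}|X_j|\big).$$

*Proof.* We have $M_k=Q_kM_{k-1}+X_kP^{i_k}$, where $Q_k$ is the orthogonal projection onto $(P^{i_k})^\perp$. The product of the $Q_k$ over a period preserves the length of a vector only if that vector is orthogonal to all the patterns that occur. So the product is a strict contraction on their span, and the identity on its orthogonal complement. Sum the geometric series. ∎

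## 3. Interference between patterns

Let $c_i(k)$ be the sum of the corrections $X_j-p_j$ over all $j\le k$ with $i_j=i$. Then $M_k=M_0+\sum_ic_i(k)P^i$. The vector of recalls $x_i(k)=M_k\cdot P^i$ is
$$x(k)=\xi+Gc(k),\qquad \xi=x(0). \tag{4}$$
Let $k^+$ be the next presentation, after $k$, of the pattern $i=i_k$. Since $c_i$ is constant from $k$ to $k^+-1$,
$$p_{k^+}-X_k=(Ec)_i(k^+-1)-(Ec)_i(k). \tag{5}$$
A lapse requires this drift to have size at least $1-2\rho$.

In cyclic order, let $p^j,X^j\in\mathbf R^n$ list the values of $p_k,X_k$ in pass $j$. The corrections are $a^j=X^j-p^j$ and the drifts are $w^j=p^j-X^{j-1}$. Let $E^-$ and $E^+$ be the parts of $E$ below and above the diagonal. Then (5) reads
$$w^j=E^-a^j+E^+a^{j-1}=E\,\frac{a^j+a^{j-1}}2+(E^--E^+)\,\frac{a^j-a^{j-1}}2. \tag{6}$$
Corrections that alternate in sign therefore act through the skew-symmetric matrix $E^--E^+$. This matrix can be much larger than $E$.

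**Proposition 3.1** (Mathias [8]). *We have $\|E^--E^+\|\le\gamma_n\eta$, where*
$$\gamma_n=\frac1n\sum_{l=1}^n\Big|\cot\frac{(2l-1)\pi}{2n}\Big|\sim\frac2\pi\log n .$$

*Proof.* Put $\phi_l=(2l-1)\pi/n$. Finite Fourier expansion gives
$$\operatorname{sgn}r=-\frac{\mathrm i}n\sum_l\cot(\phi_l/2)\,e^{\mathrm ir\phi_l}\qquad(|r|<n).$$
Hence $E^--E^+=-\frac{\mathrm i}n\sum_l\cot(\phi_l/2)\,U_lEU_l^*$, where $U_l=\operatorname{diag}(e^{\mathrm ir\phi_l})_{r=1}^n$ is unitary. ∎

## 4. Settling down, and failing to

The results refer to System (1) under the following assumptions.

**Hypothesis 4.1.**

**Initial values:** $|y(t_0)|\le1$ and $|M_0|\le R$.

**Precision:** $0<\rho\le\rho_*$.

**Slow adaptation:** $0<\lambda<\rho/2$.

**Duration of presentation:** $t_k-t_{k-1}\ge T_*$ for all $k$.

Each statement below asserts that its conclusion holds for a suitable $\rho_*>0$, depending on the patterns and $R$, and a suitable $T_*$, depending also on $\rho,\lambda,\kappa$.

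**Theorem 4.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose $\eta\log n\le c_0$. For every order and every sequence of training signals with at most $L$ new lessons, the total number of lapses is at most*
$$C_0(\eta\log n)^2(n+L+R^2).$$
*Here $\rho_*$ depends only on $n$, and $T_*$ depends on the patterns only through $n$.*

**Theorem 4.3.** *Suppose the order is cyclic, there are finitely many lessons, and*
$$\eta<(1+\gamma_n^2)^{-1/2}=\frac{\pi/2+o(1)}{\log n}.$$
*Then there are finitely many lapses.*

**Theorem 4.4.** *Let $A>\pi/2$. There is an integer $b$ such that, for all large $n$, there are $n$ patterns with $\eta\le A/\log n$ and a memory $M^*$ with the following property. Let $R=|M^*|+1$ and $|M_0-M^*|\le\rho$, and test the patterns in cyclic order. Then all but at most $b$ of them get the answer $+1$ on every odd pass and $-1$ on every even pass.*

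*This remains true if any of the tests in odd passes are replaced by lessons with signal $+1$.*

The bound of Theorem 4.2 also has the correct order of magnitude when $L=n$ and $R=0$.

**Proposition 4.5.** *Let $0<\beta\le1/4$. For arbitrarily large $n$ there are $n$ patterns with $\eta\log n\le2\beta$, and a run starting at $M_0=0$ with one lesson per pattern, having at least $\beta^2n/52$ lapses.*

Finally, the proofs apply to the limiting discrete rule, with arbitrary magnitudes.

**Corollary 4.6.** *Let $\eta\log n\le c_0$ and $\mu_1,\dots,\mu_n\ge0$. The iteration (2) with $X_k=\mu_{i_k}\operatorname{sgn}p_k$, where either sign may be taken if $p_k=0$, converges for every $M_0$ and every order. This is false if $c_0$ is replaced by any number greater than $\pi/2$.*

## 5. Discussion

Suppose $L$ is finite in Theorem 4.2. The proof shows that each pattern presented infinitely often either receives one fixed answer from some time on, or receives no answer from some time on. The second case requires all its late presentations to be tests starting with $|p_k|<\rho$. It cannot be excluded, because $M=0$, $y=0$ is an equilibrium for every test. A pattern that receives infinitely many lessons, however rarely, is eventually always answered correctly.

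Theorem 4.4 shows how badly this can fail. The teacher may give the same complete set of lessons on every odd pass, and the net contradicts nearly all of them on every even pass. Yet the condition number of $G$ tends to $1$. In a sequentially updated Hopfield net, symmetry of the couplings forces convergence [4]. Here it does not, because the order of presentation produces the skew-symmetric matrix in (6).

No special initial memory is needed for this failure. With a periodic order, perpetual reversals occur from $M_0=0$ at the same asymptotic value of $\eta\log n$; see the end of Section 6.5.

For $n\le d$ independent uniform unit vectors in $\mathbf R^d$, one has $\eta=O(\sqrt{n/d})$ outside an event of probability exponentially small in $n$ [14, Theorem 5.58]. Theorem 4.2 thus covers a small constant times $d/\log^2d$ random patterns. The order may be chosen by an adversary who sees the patterns and the state of the net.

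Two quantitative questions are left open. For arbitrary orders we determine the threshold only up to a constant factor: the proof gives $c_0=1/3600$, against the upper bound $\pi/2$. Also, the value of $\rho_*$ that we obtain, and hence the permitted learning rate, decreases very rapidly with $n$.

## 6. Proofs of theorems

### 6.1. A norm for histories

A *path* is a map $F$ from $\mathbf Z$ to a Euclidean space that changes value finitely many times. For $\alpha\ge0$ define
$$V(F,\alpha)=\sup_{k_0<\dots<k_r}\ \sum_{j=1}^r\big(|F(k_j)-F(k_{j-1})|-\alpha\big)_+,\qquad W(F)=\int_0^\infty V(F,\alpha)\,d\alpha .$$
Clearly
$$V(F+F',\alpha+\alpha')\le V(F,\alpha)+V(F',\alpha'). \tag{7}$$
Hence $W(F+F')\le W(F)/\theta+W(F')/(1-\theta)$ for $0<\theta<1$. Minimizing over $\theta$ shows that $\sqrt W$ is a seminorm. It is also immediate that $W(EF)\le\eta^2W(F)$.

Since $\int_0^\infty(u-\alpha)_+\,d\alpha=u^2/2$ for $u\ge0$, any non-overlapping intervals $[k_j,l_j]$ satisfy
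$$\sum_j|F(l_j)-F(k_j)|^2\le2W(F). \tag{8}$$
If $\mathbf Z$ is divided into intervals on which $F$ has the constant values $v_1,v_2,\dots$, then $V(F,\alpha)\le2\sum_j(|v_j|-\alpha/2)_+$. Therefore
$$W(F)\le2\sum_j|v_j|^2. \tag{9}$$

For a path in $\mathbf R^n$ with coordinates $F_i$, put $\|F\|_*^2=\sum_iW(F_i)$. This defines a norm on finitely supported paths.

**Lemma 6.1.** *We have $\|EF\|_*\le q\|F\|_*$, where $q=60\,\eta\log n$.*

*Proof.* Since $5\cdot464/\log2<60^2$, it suffices to prove, for every path $F$ in $\mathbf R^n$,
$$W(F)\le5\log n\,\|F\|_*^2,\qquad \|F\|_*^2\le464\log_2n\;W(F). \tag{10}$$

For the first inequality, let $v\in\mathbf R^n$, $\alpha>0$ and $u_i=(|v_i|-\alpha/(2\sqrt n))_+$. Then $|v|\le|u|+\alpha/2$. The part $u'$ of $u$ consisting of its entries at most $\alpha$ satisfies $|u'|\le\alpha/2+|u'|^2/(2\alpha)$. Hence
$$(|v|-\alpha)_+\le\sum_{u_i\le\alpha}\frac{u_i^2}{2\alpha}+\sum_{u_i>\alpha}u_i\le\frac2\alpha\sum_i\int_0^\alpha(u_i-t)_+\,dt\le\frac2\alpha\sum_i\int_{\alpha/(2\sqrt n)}^{2\alpha}(|v_i|-t)_+\,dt .$$
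Applied to the increments of $F$, this gives
$$V(F,\alpha)\le\frac2\alpha\sum_i\int_{\alpha/(2\sqrt n)}^{2\alpha}V(F_i,t)\,dt .$$
Integrating in $\alpha$ yields $W(F)\le\log(16n)\|F\|_*^2$, and $16n\le n^5$.

For the second inequality we use dyadic chaining. We may assume that $F$ starts at $0$. For $r\in\mathbf Z$, define a path $F^r$ which starts at $0$ and holds its value until that value is more than $2^{r+1}$ from $F(k)$. It is then reset to $F(k)$, and so on. Thus $|F-F^r|\le2^{r+1}$. Put $v_r=V(F,2^r)$. The jumps of $F^r$ are successive increments of $F$ longer than $2^{r+1}$. So there are at most $2^{-r}v_r$ of them, of total length at most $2v_r$.

The path $\Delta^r=F^r-F^{r+1}$ starts at $0$, is bounded by $6\cdot2^r$, and has at most $\frac32\,2^{-r}v_r$ jumps. Applying (9) to each coordinate gives
$$\|\Delta^r\|_*^2\le108\cdot2^rv_r .$$
Let $\ell=\lceil\log_2\sqrt n\rceil$, so that $1\le\ell\le\log_2n$. For $2^{j+3}\le\alpha<2^{j+4}$ write
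$$F=(F-F^j)+\Delta^j+\dots+\Delta^{j+\ell-1}+F^{j+\ell}.$$
The increments of the first term are at most $\alpha/2$. The variations of the coordinates of the last term sum to at most $2\sqrt n\,v_{j+\ell}$. By (7),
$$\sum_iV(F_i,\alpha)\le\sum_{r\in\mathbf Z}\sum_iV\Big(\Delta^r_i,\frac\alpha{2\ell}\Big)+2^{\ell+1}v_{j+\ell}.$$
Integrating over all $\alpha$ gives $\|F\|_*^2\le(216\ell+16)\sum_r2^rv_r$. Finally $\sum_r2^rv_r\le2W(F)$, because $V(F,\alpha)$ is nonincreasing in $\alpha$. This proves (10). ∎

### 6.2. Sampling and holding

Assume $q\le1/2$. Then $\eta\le1/2$ as well.

A *sampling* $\Pi$ assigns to each index $i$ a finite, possibly empty, string of adjacent finite intervals of $\mathbf Z$, called the *cells* of $i$. Each cell contains one *marked* time. An index with at least one cell is *active*. For a path $F$, let $(\Pi F)_i$ equal, on each cell of $i$, the value of $F_i$ at the mark of that cell. Let it vanish off the cells of $i$.

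If $F$ is finitely supported, the successive values of $(\Pi F)_i$ form a subsequence of those of $F_i$. Hence $\|\Pi F\|_*\le\|F\|_*$, whatever the cells and marks may be. By Lemma 6.1, for every $\nu$ in the range of $\Pi$ the equation
$$c+\Pi Ec=\nu \tag{11}$$
has a unique solution $c$ in that range, and
$$\|c\|_*\le2\|\nu\|_* . \tag{12}$$
Equation (11) says that $(Gc)_i=\nu_i$ at every mark of $i$.

To handle finite presentation times we need a uniform bound as well.

**Lemma 6.2.** *There is $K$, depending only on $n$, such that the solution of (11) satisfies $|c(k)|\le K\max_{i,l}|\nu_i(l)|$ for all $k$.*

*Proof.* Assume that all $|\nu_i(l)|\le1$. We find a bound $K_s$ for samplings with at most $s$ active indices, by induction from $K_0=0$. The constants $C_1,C_2,C_3$ below depend only on $n$ and $K_{s-1}$.

Let $\Pi$ have $s$ active indices. Choose $\tau_0$ to the left of all cells. For as long as possible, let $\tau_j$ be the least integer such that $(\tau_{j-1},\tau_j]$ contains a whole cell of every active index. This defines $\tau_1,\dots,\tau_m$. Choose $\tau_{m+1}>\tau_m$ to the right of all cells, and extend to a strictly increasing sequence of integers $(\tau_j)_{j\in\mathbf Z}$.

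The cells contained in the open interval $(\tau_{j-1},\tau_j)$ form a sampling with fewer than $s$ active indices. Solve (11) for this sampling, with the given values of $\nu$ on its cells. These solutions have disjoint supports, so their sum $f$ satisfies $|f|\le K_{s-1}$.

Now $h=c-f$ solves (11) for $\Pi$ with right side $\nu'=\nu-\Pi Gf$. By construction, $\nu'$ vanishes on every cell that contains no $\tau_j$. On the other cells of $i$ we have $f_i=0$, so there $|\nu_i'|\le K':=1+K_{s-1}$.

Put $u_j=|h(\tau_j)|^2$, and let $\omega_j$ be the diameter of $h([\tau_{j-1},\tau_j])$. We estimate each of these quantities by the other.

Fix $l<r$, and let $\Pi'$ consist of the cells contained in $(\tau_l,\tau_r)$. Let $e_i$ equal $h_i$ on the cells of $i$ containing $\tau_l$ or $\tau_r$, and vanish elsewhere. Then $h=\Pi'h+e$ on $[\tau_l,\tau_r]$. So $\Pi'h$ solves (11) for $\Pi'$ with right side $\Pi'\nu'-\Pi'Ee$. By (12) and Lemma 6.1,
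$$\|\Pi'h+e\|_*\le2\|\Pi'\nu'\|_*+2\|e\|_* .$$
By (9), $\|\Pi'\nu'\|_*^2\le2nK'^2(r-l)$ and $\|e\|_*^2\le2(u_l+u_r)$. Applying (8) to each coordinate, we obtain
$$\sum_{l<j\le r}\omega_j^2\le C_1(r-l+u_l+u_r). \tag{13}$$

Next let $1\le j\le m$. Every active index $i$ has a mark in $(\tau_{j-1},\tau_j]$, at which $|(Gh)_i|\le K'$. Hence $|(Gh)_i(\tau_j)|\le K'+2\omega_j$. The inactive coordinates of $h$ vanish, and every principal submatrix of $G$ has an inverse of norm at most $2$. Therefore
$$u_j\le C_2(1+\omega_j^2). \tag{14}$$
For all other $j$ we have $u_j=0$, so (14) holds for them too.

Fix $j_0$ and put $U_r=\sum_{|j-j_0|\le r}u_j$. By (13) and (14), $U_{r-1}\le C_3(2r+U_r-U_{r-1})$ for $r\ge1$. Thus
$$U_{r-1}\le\theta U_r+2r,\qquad \theta=\frac{C_3}{1+C_3}<1 .$$
The sequence $U_r$ is bounded, since only finitely many $u_j$ are nonzero. Iteration gives $u_{j_0}=U_0\le2(1-\theta)^{-2}$. Now (13) with $r=l+1$ bounds every $\omega_j$. This bounds $h$, and hence $c$. ∎

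### 6.3. Proofs of Theorem 4.2 and Corollary 4.6

Take $c_0=1/3600$, so that $q\le1/60$. With $K$ from Lemma 6.2, put
$$\rho_*=\frac1{4K+4},\qquad R'=R+2K(R+2),$$
and take $T_*$ from Proposition 2.1.

Fix a horizon $H$ and consider only presentations $k\le H$. Set $c(k)=0$ outside $[1,H]$. To presentation $k$ attach a cell of the index $i_k$, namely $[k,k^+-1]$, or $[k,H]$ if the pattern is not presented again by time $H$. However the marks are chosen, $c$ lies in the range of the resulting sampling $\Pi$. By (4), it solves (11) with right side $\Pi(x-\xi)$.

*Boundedness.* Suppose $|X_k|\le2$ for all $k\le H$. Mark the left end of every cell. The right side of (11) then has entries $X_k-\xi_{i_k}$, so Lemma 6.2 gives $|c(H)|\le K(R+2)$. Hence $|p_{H+1}|\le R'$ by (4), and $|X_{H+1}|\le2$ by Proposition 2.1(a). By induction, Proposition 2.1 applies to every presentation.

*Targets.* We now choose new marks, and a *target* for each cell.

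1. If $k$ gives the answer $s$, mark $k$ and take the target $s$.
2. If $k^+\le H$ and neither $k$ nor $k^+$ gives an answer, mark $k^+-1$ and take the target $0$.
3. Otherwise mark $k$ and take the target $X_k$.

In each case the recall $x_{i_k}$ at the mark is within $\rho$ of the target. In the second case this is because that recall is $p_{k^+}$, and $|p_{k^+}|<\rho$ by Proposition 2.1.

Let $\sigma$ be the path of targets, zero off the cells. Let $\tilde c$ solve (11) with $\nu=\sigma-\Pi\xi$. By Lemma 6.2,
$$|c(k)-\tilde c(k)|\le K\rho\quad\text{for all }k. \tag{15}$$

*The size of the targets.* Call $k^+\le H$ a *departure* if $k$ gives an answer and $k^+$ does not give the same answer. Let $D_i$ count the departures of pattern $i$, let $D=\sum_iD_i$, and let $\Lambda$ count the lapses up to $H$.

A departure is a lapse, a new lesson, or a lesson that is not new. In the last case it gives the same answer as the preceding lesson on its pattern, so some test of that pattern between these two lessons was a lapse. Distinct lessons yield distinct lapses in this way. Thus
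$$D\le2\Lambda+L. \tag{16}$$

The presentations of pattern $i$ split into at most $D_i+1$ maximal strings with a common answer, and at most $D_i+1$ maximal strings without answers. On a string of the first kind the target is constant and equals $\pm1$. On a string of the second kind the targets are $0,\dots,0,X_k$, with $|X_k|\le2$. By (9), $\|\sigma\|_*^2\le10(D+n)$ and $\|\Pi\xi\|_*^2\le2|\xi|^2\le4R^2$. Hence
$$\|\nu\|_*^2\le20(D+n)+8R^2. \tag{17}$$

*The cost of a lapse.* Suppose $k$ gives the answer $s$ and $k^+$ is a lapse. Then $sX_k\ge1-\rho$ and $sp_{k^+}<\rho$. By (5) and (15), the path $(E\tilde c)_{i_k}$ changes across the cell of $k$ by at least $1-2\rho-2K\rho\ge1/2$. Now (8), Lemma 6.1 and (12) give
$$\Lambda/4\le2\|E\tilde c\|_*^2\le8q^2\|\nu\|_*^2 .$$
With (16) and (17) this becomes
$$\Lambda\le32q^2(40\Lambda+20L+20n+8R^2).$$
Since $1280q^2<1/2$, we conclude that $\Lambda\le1280q^2(n+L+R^2)$. This bound is independent of $H$, which proves Theorem 4.2. By (16), the number of departures is finite too. ∎

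For Corollary 4.6, mark all left ends and take the targets $X_k$, so that $\tilde c=c$. Let $D_i$ count the sign changes of the target of $i$, and put $B=\sum_i\mu_i^2D_i$. Each change requires a drift of size at least $\mu_i$. As above,
$$B\le8q^2\|\nu\|_*^2,\qquad \|\nu\|_*^2\le4\Big(B+\sum_i\mu_i^2+|\xi|^2\Big).$$
Thus $B$ and $\|c\|_*$ are bounded independently of $H$. By (8), the full sequence $c(k)$ is Cauchy, so $M_k$ converges. The last assertion of the corollary follows from the periodic orbit in Section 6.5. ∎

### 6.4. Proof of Theorem 4.3

Take $K$ from Proposition 2.2 and put $R'=K(R+2)$. By induction, $|p_k|\le R'$ and Proposition 2.1 applies to every presentation. We consider only passes $j\ge2$ that follow the last lesson.

Put $\theta=\eta^2(1+\gamma_n^2)<1$ and $B_j=(|a^j|^2+|a^{j-1}|^2)/2$. By (6), Proposition 3.1 and the Cauchy–Schwarz inequality,
$$|w^j|^2\le\theta B_j. \tag{18}$$

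Let $p,X,X'$ be corresponding coordinates of $p^j,X^j,X^{j-1}$. Then
$$(X-p)^2-(p-X')^2=X^2-X'^2-2p(X-X').$$
We claim that $-2p(X-X')\le4R'\rho$. If $|p|\ge\rho$, this follows from $pX\ge(1-\rho)|p|$ and $pX'\le(1+\rho)|p|$. If $|p|<\rho$, it follows from $|X-X'|\le4$ and $R'\ge2$. Summing over coordinates and using (18), we find that $\Phi_j=\frac12|a^j|^2-|X^j|^2$ satisfies
$$\Phi_j-\Phi_{j-1}\le-(1-\theta)B_j+4nR'\rho. \tag{19}$$

Let $\delta=(1-\theta)/2$, and let $Z$ be the set of real numbers within $\delta/4$ of an integer. If $\rho$ is small enough, the following two statements hold.

*If pass $j$ contains a lapse, then $\Phi_j\le\Phi_{j-1}-\delta$.* Indeed, $B_j\ge|w^j|^2\ge(1-2\rho)^2$ in that case, and (19) applies.

*If $\Phi_j>\Phi_{j-1}$, then $[\Phi_{j-1},\Phi_j]\subset Z$.* Indeed, (19) shows that this interval has length $O(\rho)$ and that $|a^j|^2=O(\rho)$, with constants independent of $j$. For each $i$, either $X^j_i$ is within $\rho$ of $\pm1$, or $|p_i^j|<\rho$ and so $(X_i^j)^2=O(\rho)$. Thus $\Phi_j$ is within $O(\rho)$ of an integer.

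Define $\psi(u)=\int_0^u\mathbf 1_{\mathbf R\setminus Z}(t)\,dt$. By the second statement, $\psi(\Phi_j)$ never increases. An interval of length $\delta$ meets $Z$ in measure at most $\delta/2$. So by the first statement, $\psi(\Phi_j)$ drops by at least $\delta/2$ at each pass containing a lapse. Since $\Phi_j\ge-4n$, there are finitely many such passes. ∎

### 6.5. Proof of Theorem 4.4

*The patterns.* Let $S$ be the $m\times m$ skew-symmetric matrix
$$S_{jk}=\frac1{m\sin(\pi(j-k)/m)}\quad(j\ne k),\qquad S_{jj}=0,$$
a standard finite form of the Hilbert matrix. For $l=1,\dots,m$, the vector $(e^{\mathrm i(2l-1)\pi k/m})_k$ is an eigenvector with eigenvalue
$$-\frac{\mathrm i}m\sum_{r=1}^{m-1}\frac{\sin((2l-1)\pi r/m)}{\sin(\pi r/m)}=-\mathrm i\,\frac{m-2l+1}m .$$
To evaluate the sum, write each summand as $\sum_{|u|<l}e^{2\pi\mathrm iur/m}$. Thus $\|S\|<1$. On the other hand, the matrix $|S|$ of absolute values has all row and column sums equal to
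$$\zeta_m=\frac1m\sum_{r=1}^{m-1}\frac1{\sin(\pi r/m)}\sim\frac2\pi\log m .$$

Choose $b\ge2$ so large that $\beta=1+2/\sqrt{b-1}$ satisfies $\pi\beta/2<A$. Write $\mathbf 1$ for a vector of ones. In $\mathbf R^b$ put
$$v=\frac1{\sqrt{b-1}}(b-1,-1,\dots,-1)^T,\qquad J=\frac1b(v\mathbf 1^T-\mathbf 1v^T).$$
Then $v\perp\mathbf 1$ and $|v|^2=b$. So $J$ is skew-symmetric, $\|J\|=1$, $J\mathbf 1=v$ and $Jv=-\mathbf 1$.

First let $n=mb$, and define
$$E=\frac\beta{\zeta_m}\,S\otimes J,$$
with the indices arranged in $m$ consecutive groups of $b$. This matrix is symmetric, its diagonal blocks vanish, and $\|E\|\le\beta/\zeta_m$. For large $m$ this bound is less than both $A/\log n$ and $1$. Hence $G=\mathrm{Id}+E$ is the Gram matrix of $n$ independent unit vectors. Since $S_{jk}$ has the sign of $j-k$,
$$E^--E^+=\frac\beta{\zeta_m}\,|S|\otimes J .$$

*A periodic orbit.* Put
$$a=\frac2{1+\beta^2}\,\mathbf 1\otimes(\mathbf 1-\beta v).$$
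Since $(\mathrm{Id}+\beta J)(\mathbf 1-\beta v)=(1+\beta^2)\mathbf 1$, we have
$$a+(E^--E^+)a=2\cdot\mathbf 1. \tag{20}$$
Moreover, every entry of
$$\mathbf 1-a=\frac1{1+\beta^2}\,\mathbf 1\otimes\big((\beta^2-1)\mathbf 1+2\beta v\big)$$
is positive, because $\beta^2-1=2(\beta+1)/\sqrt{b-1}>2\beta/\sqrt{b-1}$.

Choose $M^*$ with recall vector $\xi=-Ga/2$. Let $s_k=+1$ in odd passes and $s_k=-1$ in even passes. Let $M_k^*$ solve (2) with $M_0^*=M^*$ and $X_k=s_k$, and put $p_k^*=M_{k-1}^*\cdot P^{i_k}$. By (20),
$$\xi+E^-a=\tfrac12\big((E^--E^+)a-a\big)=\mathbf 1-a .$$
The corrections in the first pass are determined by $(\mathrm{Id}+E^-)a^1=\mathbf 1-\xi$. So $a^1=a$, and the recalls before presentation are the entries of $\mathbf 1-a$.

The first pass ends with recall vector $\xi+Ga=-\xi$. The second pass therefore makes the corrections $-a$ and returns the memory to $M^*$. Thus $M_k^*$ is periodic, and $s_kp_k^*\ge p_*$ for some $p_*>0$ and all $k$. In particular, it is a nonconstant periodic orbit of the iteration in Corollary 4.6 with all $\mu_i=1$.

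For general $n$, take $m=\lfloor n/b\rfloor$ and add $n-mb$ orthonormal patterns orthogonal to the others. Give them initial recall $1$, and take $s_k=1$ for them in every pass.

*The differential equations follow the orbit.* Take $K$ from Proposition 2.2, choose $\rho_*<1$ with $(2K+1)\rho_*\le p_*$, and put $R'=\sup_k|p_k^*|+p_*$. Suppose $|M_0-M^*|\le\rho$ and the first $k-1$ presentations gave the answers $s_1,\dots,s_{k-1}$. Proposition 2.2, applied to $M_j-M_j^*$, gives $|p_k-p_k^*|\le2K\rho$. Hence $\rho\le s_kp_k\le R'$. By Proposition 2.1, presentation $k$ gives the answer $s_k$, whether $I_k=0$ or $I_k=s_k$. Induction completes the proof. ∎

To start from $M_0=0$, take $n=mb$ and adjoin $n'=\lceil n\log^4n\rceil$ orthonormal patterns $Q^l$ with $Q^l\cdot P^i=\xi_i/n'$. By (20) and skew-symmetry, $|\xi|\le|a|\le2\sqrt n$. So $\eta$ grows by at most $|\xi|/\sqrt{n'}\le2/\log^2n$, while $\log(n+n')\sim\log n$. In particular, the enlarged matrix is still a Gram matrix for large $n$.

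Repeat the following period: all the $Q^l$, then two passes through the $P^i$. Make the first presentation of each $Q^l$ a lesson with signal $+1$, and always take $s_k=1$ for these patterns. In the exact recursion these lessons produce the memory $\sum_lQ^l$, whose recalls on the $P^i$ are the $\xi_i$. Each double pass restores this memory, so later tests of the $Q^l$ begin with recall $1$. The same induction shows that System (1) follows this orbit.

### 6.6. Proof of Proposition 4.5

Let $b=\lceil25/\beta^2\rceil$, let $m$ be large and even, and put $n=m(b+1)$ and $\tau=\beta/\zeta_m$. Take two orthonormal families $P^j$ $(j\le m)$ and $Q^{k,l}$ $(k\le m,\ l\le b)$ with
$$P^j\cdot Q^{k,l}=\tau S_{jk}/\sqrt b .$$
Then $\eta\le\tau$. For large $m$ such vectors exist, and $\eta\log n\le2\beta$.

Starting from $M_0=0$, teach $+1$ to $P^1$, then to all $Q^{1,l}$, then to $P^2$, then to all $Q^{2,l}$, and so on. Suppose first that every lesson ends with recall exactly $1$. Let $a_j$ be the correction for $P^j$, and $A_k/\sqrt b$ the common correction for the $Q^{k,l}$. Then
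$$a_j=1-\tau\sum_{k<j}S_{jk}A_k,\qquad A_k=\sqrt b-\tau\sum_{j<k}S_{jk}a_j .$$
The row and column sums of $\tau|S|$ equal $\beta$. Hence $\max_j|a_j|\le(1+\beta\sqrt b)/(1-\beta^2)$, and so $A_k\ge\sqrt b/2$.

For $j\le m/2$, the entries $S_{jk}$ with $k>j$ are negative and sum to at most $-\zeta_m/2$. After the lessons, the recall of such a $P^j$ is therefore
$$1+\tau\sum_{k>j}S_{jk}A_k\le1-\frac{\beta\sqrt b}4\le-\frac14 .$$
By (2) and Proposition 2.1, the recalls in System (1) differ from these by $O(\rho)$, since there are only $n$ lessons.

Now test $P^1,\dots,P^{m/2}$. They are orthogonal, so no test changes the recall of another. For small $\rho$ every one of these tests gives the answer $-1$ and is a lapse. Finally $b+1\le26/\beta^2$, so $m/2\ge\beta^2n/52$. ∎
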